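# The Two Views of Non-Negative Latent Low-Rank Representation Collapse on Positive Data: Sharp Bounds on the Price of Separating Them

Claude

*Autonomous unpublished manuscript*

***Abstract*— Non-negative dual graph regularized low-rank representation (NNDGLRR) writes a data matrix as $X=GX+XZ+E$ with $G,Z\ge 0$, so that a feature view $GX$ and a sample view $XZ$ can describe different parts of the data. We determine how different these views can be when $X$ is entrywise positive. If $E=0$, both are scalar multiples of $X$. If $|E|\le\varepsilon X$ entrywise with $\varepsilon\le1/6$, the worst-case relative distance from $XZ$ to a multiple of $X$, over all matrix sizes, is $\Theta(\min\{1,\varepsilon+\sqrt\varepsilon\log(1+\sqrt\Delta)\})$, where $\Delta$ bounds the logarithms of the cross ratios of $X$. The dependence on the dynamic range of the data is thus doubly logarithmic. For the $\ell_1$ error term $\lambda\|E\|_1$ and bounded dynamic range, put $\Lambda=\lambda\|X\|_1>1$. A feasible point with objective value $F\le\Lambda$ whose views are separated by $\delta$ on average must satisfy $2+F\ge\Lambda^{c\delta^2}$. Feasible points for rank-three data, on which both graph regularizers vanish, show that the exponent has the right order.**

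***Index Terms*— Low-rank representation, dual graph regularization, non-negativity constraint, Sylvester equation, lower bound.**

## I. Introduction

Many methods for clustering images represent the data in terms of the data themselves. Low-rank representation (LRR) [11] reconstructs the columns of a matrix $X\in\mathbb R^{d\times n}$ as $XZ$ and reads an affinity between samples from $Z$. Latent LRR (LatLRR) [12] adds a second term $GX$, built from the rows. The two terms are meant to carry different information, and they are known as the principal and the salient features.

Yin, Gao, Lin, Shi and Guo [17] equipped LatLRR with a data graph and a feature graph. For non-negative measurements such as pixel intensities, they also constrained both coefficient matrices to be non-negative, with the aim of obtaining a parts-based representation. Their model, NNDGLRR, is

$$\begin{aligned}\min_{Z,G,E}\ \ &F=\|Z\|_*+\|G\|_*+\lambda\|E\|_1+\tfrac\beta2\mathrm{tr}(ZL_ZZ^T)+\tfrac\gamma2\mathrm{tr}(GL_GG^T),\\ \text{s.t.}\ \ &X=GX+XZ+E,\quad G\ge0,\quad Z\ge0,\end{aligned}\tag{1}$$

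where $L_Z,L_G$ are the two graph Laplacians, $\lambda>0$ and $\beta,\gamma\ge0$. They left the use of $G$ for tasks such as co-clustering to future work.

However, any such use depends on what the constraints permit. One may ask how much a better graph, regularizer or solver could increase the difference between $GX$ and $XZ$. In this paper we answer that question up to constant factors for positive data. The obstruction that we find lies in the feasible set of (1), so changing the objective cannot remove it.

Our contributions are the following.

1) For positive $X$ and $E=0$, we show that $XZ=tX$ and $GX=(1-t)X$ for a scalar $t$. Hence, for large $\lambda$, the optimal $Z$ is a multiple of a solution of a one-view model.
2) For positive $X$ and small entrywise relative error, we determine the largest possible separation of the views up to absolute constants. The bound involves neither the size nor the rank of $X$, and it assumes nothing about the norms of $G$ and $Z$.
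3) For positive $X$ of bounded dynamic range, we prove a lower bound on the objective of (1) in terms of the average separation. We construct examples that match the order of its exponent.

Section II reviews related work. Section III treats exact reconstruction, and Section IV states the two quantitative theorems, which are our main results. The extremal examples are built in Section V, and Section VI concludes. The remaining proofs are in the Appendices.

## II. Related Work

### A. Latent and Non-Negative Low-Rank Representation

The closest analysis of the constraint $X=GX+XZ$ is by Zhang, Lin and Zhang [18], who found all minimizers of noiseless LatLRR. If $X=U\Sigma V^T$ is a skinny SVD, these include $Z=VWV^T$ and $G=U(I-W)U^T$ for every diagonal $W$ with entries in $[0,1]$. Without sign constraints, the singular components of $X$ can therefore be divided freely between the views. Relations between LatLRR and robust PCA are studied in [19], and degenerate solutions of deep self-expressive models in [6].

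Non-negative coefficients were used in one-view models in [20] and, with a graph regularizer, in [16]. The effect studied here requires both views and both sign constraints, as in [17]. We know of no earlier bound on the separation of the views in that setting.

### B. Harmonic Functions on Products

The maps $M\mapsto GM$ and $M\mapsto MZ$ commute and preserve non-negativity, and when $E=0$ the matrix $X$ is fixed by their sum. This situation has classical relatives. Minimal positive harmonic functions on a product split into eigenfunctions of the factors; see Picardello and Woess [14] for Markov chains and Freire [4] for manifolds. A lemma of Brunel and Falkowitz says that a fixed point of a proper convex combination of commuting linear contractions is fixed by each of them [10]. Loewy and Schneider [13] characterized the cones whose identity map has no nontrivial splitting into cone-preserving maps.

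Theorem 1 is a finite version of this splitting principle that allows reducible matrices, and we do not claim the principle as new. Our main contribution is its sharp stability under errors.

Two further ideas come from earlier work. Bounding a logarithmic gradient by an entropy is familiar for the heat equation [5], and we use the standard transportation inequality [2] for that purpose. Khanin, Khmelev and Sobolevskii [9] showed that, for quadratic kinetic energy, a bounded time-dependent potential can accelerate an action minimizer to speed of order $\log T$ in time $T$, and no further. Their observation that arithmetic growth of speed requires geometric growth of time suggested both the dyadic argument in Appendix B and the scales in Section V-B. Their results concern an inviscid Hamilton–Jacobi equation, and our proofs do not rely on them.

## III. Collapse of the Two Views

Inequalities and absolute values of matrices are entrywise. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\|\cdot\|$ for the spectral norm. Logarithms are natural unless a base is shown. A triple $(Z,G,E)$ is *feasible* if it satisfies the constraints of (1).

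### A. Exact Reconstruction

The first result also covers data with zero entries.

*Theorem 1 (Exact Collapse): Let $X\ge0$ be nonzero, and let $X=GX+XZ$ with $G,Z\ge0$. Then at least one of the following holds.*

1) *There is $t\in[0,1]$ with $XZ=tX$ and $GX=(1-t)X$.*
2) *After permuting its rows and its columns, $X=\begin{bmatrix}A_1&*\\0&A_2\end{bmatrix}$, where $A_1,A_2\ne0$ and $\operatorname{rank}X=\operatorname{rank}A_1+\operatorname{rank}A_2$.*

*In particular, 1) holds whenever $X>0$.*

The proof is in Appendix A. The second alternative cannot be omitted, as $X=\operatorname{diag}(A_1,A_2)$, $Z=\operatorname{diag}(I,0)$ and $G=\operatorname{diag}(0,I)$ show.

### B. Reduction of NNDGLRR to One View

*Corollary 2 (One-View Reduction): Fix $X>0$, the two graphs, and $\beta,\gamma\ge0$. For all sufficiently large $\lambda$, every minimizer of (1) has $E=0$. Moreover, either $Z=0$, or $Z=tZ_1$ where $t\in(0,1]$ and $Z_1$ solves*

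$$\min_{Z'}\ \|Z'\|_*+\tfrac{t\beta}2\mathrm{tr}(Z'L_ZZ'^T),\quad\text{s.t. }X=XZ',\ Z'\ge0.\tag{2}$$

*If no column of $X$ is a non-negative combination of the other columns, then $Z$ is a multiple of the identity.*

*Proof:* Let $F_0$ be $F$ without its error term, and let $F_0^*$ be the optimal value of (1) under the extra constraint $E=0$. That problem is feasible, with $Z=I$ and $G=0$. It has a finite convex objective and affine constraints, so it has a Lagrange multiplier [15, Sec. 28]. Thus there is $Y$ with

$$F_0(Z,G)+\langle Y,X-GX-XZ\rangle\ge F_0^*\quad\text{for all }Z,G\ge0.$$

Every feasible triple therefore satisfies $F\ge F_0^*+(\lambda-\max|Y_{ij}|)\|E\|_1$. When $\lambda>\max|Y_{ij}|$, every minimizer has $E=0$.

Theorem 1 now gives $XZ=tX$. If $t=0$, positivity of $X$ forces $Z=0$. If $t>0$, we may keep $G$ and replace $Z$ by $tZ'$ for any $Z'$ feasible in (2). The part of $F$ that depends on $Z'$ is $t$ times the objective of (2), so $Z_1=Z/t$ solves (2).

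Finally, if $(Z_1)_{jj}<1$, then $X=XZ_1$ expresses column $j$ as a non-negative combination of the other columns. If $(Z_1)_{jj}\ge1$, positivity of $X$ forces column $j$ of $Z_1$ to be the $j$th unit vector. □

Problem (2) is the noiseless model of [16] without its sparsity penalty. The clustering procedure of [17] normalizes the columns of $Z$, which cancels the factor $t$. In this regime, the feature graph acts on the affinity only by lowering $\beta$ to $t\beta$.

## IV. The Price of Separating the Two Views

### A. Measures of Error and Separation

From now on $X>0$, so the views can be separated only by accepting an error. For a feasible triple, define the relative errors and separations

$$\varepsilon_\infty=\max_{i,j}\frac{|E_{ij}|}{X_{ij}},\qquad\delta_\infty=\min_{t\in\mathbb R}\max_{i,j}\left|\frac{(XZ)_{ij}}{X_{ij}}-t\right|,$$

$$\varepsilon_1=\frac{\|E\|_1}{\|X\|_1},\qquad\delta_1=\min_{t\in\mathbb R}\frac{\|XZ-tX\|_1}{\|X\|_1}.$$

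Using $GX$ in place of $XZ$ changes each separation by at most the corresponding error. We describe the data by their dynamic range and by Birkhoff's projective diameter [1]:

$$\kappa(X)=\frac{\max X_{ij}}{\min X_{ij}},\qquad\Delta(X)=\max_{i,j,k,l}\log\frac{X_{ij}X_{kl}}{X_{il}X_{kj}}\le2\log\kappa(X).$$

Normalizing the rows or columns of $X$ leaves $\Delta(X)$ unchanged.

### B. Entrywise Error

Let $S(\varepsilon,\Delta)$ be the supremum of $\delta_\infty$ over positive matrices $X$ of all sizes with $\Delta(X)\le\Delta$, and over feasible triples with $\varepsilon_\infty\le\varepsilon$.

*Theorem 3 (Sharp Entrywise Bound): There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/6$ and $\Delta\ge0$,*

$$c\ \le\ \frac{S(\varepsilon,\Delta)}{\min\{1,\ \varepsilon+\sqrt\varepsilon\,\log(1+\sqrt\Delta)\}}\ \le\ C.\tag{3}$$

*Explicitly, if $X>0$, $\Delta(X)\le\Delta$ and a feasible triple has $\varepsilon_\infty\le\varepsilon$, then for all $i,j,k,l$,*

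$$\left|\frac{(GX)_{ij}}{X_{ij}}+\frac{(XZ)_{kl}}{X_{kl}}-1\right|\le2\varepsilon+80\sqrt\varepsilon\,\log(1+\sqrt\Delta).\tag{4}$$

The proof is in Appendix B. The constraint in (1) says that the shares of the two views at a single entry sum to nearly one. Inequality (4) says that this remains true when the shares are read at unrelated entries.

For fixed $\Delta>0$, a small separation $\delta$ thus costs an error of order $\delta^2$. Increasing the contrast helps very little. By (4), a separation $\delta_\infty\ge\delta\ge4\varepsilon$ requires

$$\log\kappa(X)\ge\tfrac12\left(e^{\delta/(160\sqrt\varepsilon)}-1\right)^2.$$

A small separation also means that one view suffices. Let $t$ attain $\delta_\infty$. If $t\ge1/2$, then $|X-X(Z/t)|\le2\delta_\infty X$. Otherwise $|X-(G/(1-t))X|\le2(\delta_\infty+\varepsilon_\infty)X$.

### C. The $\ell_1$ Error

The $\ell_1$ norm permits large errors on a few rows and columns, and the remaining data may be reconstructed from those. Doing so inflates the norms of $G$ and $Z$, which (1) also penalizes. The next theorem gives the resulting tradeoff.

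*Theorem 4 (Lower Bound on the Objective): For every $\kappa>1$ there are $C_\kappa,c_\kappa>0$ such that the following hold for all $X>0$ with $\kappa(X)\le\kappa$ and all feasible triples.*

1) *If $\|G\|,\|Z\|\le B$ and $\varepsilon_1\le\varepsilon$, where $B\ge2$ and $0<\varepsilon<1$, then*
$$\delta_1\le C_\kappa\sqrt{\frac{\log B}{\log(1/\varepsilon)}}.\tag{5}$$
2) *If $\Lambda=\lambda\|X\|_1>1$ and $F\le\Lambda$, then, for any graphs and any $\beta,\gamma\ge0$,*
$$2+F\ge\Lambda^{c_\kappa\delta_1^2}.\tag{6}$$

The proof is in Appendix C. The condition $F\le\Lambda$ says that the triple is no worse than $(0,0,X)$, so every minimizer satisfies it. Section V-C shows that the rate in (5) and the exponent in (6) are attained up to factors depending on $\kappa$.

## V. Extremal Examples

We now construct feasible triples that match the bounds of Section IV. They show what the constraints allow. We do not claim that they minimize (1).

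### A. Data of Low Contrast

*Proposition 5: For $0<\varepsilon\le1/6$ and $\Delta\ge0$,*
$$S(\varepsilon,\Delta)\ge\max\left\{\varepsilon,\ \frac{\sqrt{\varepsilon\min\{\Delta,1\}}}{16\pi}\right\}.$$

*Proof:* The choice $X=[1\ \ 1]$, $G=0$, $Z=\operatorname{diag}(1-\varepsilon,1+\varepsilon)$ gives $S\ge\varepsilon$. Put $\Delta_0=\min\{\Delta,1\}$. Only the case $\Delta_0\ge\varepsilon$ remains.

Let $N$ be the least positive even integer with $\theta=2\pi/N\le\sqrt{\varepsilon/\Delta_0}$. Then $\frac12\sqrt{\varepsilon/\Delta_0}\le\theta\le1$. With $s=\Delta_0/8$ and indices modulo $N$, define

$$X_{ab}=1+s\sin(\theta(b-a)),\qquad G_{a,a+1}=Z_{b+1,b}=\tfrac12,$$

and set the other entries of $G$ and $Z$ to zero. Then $E_{ab}=s(1-\cos\theta)\sin(\theta(b-a))$, so $\varepsilon_\infty\le s\theta^2\le\varepsilon$. Also $\Delta(X)\le2\log\frac{1+s}{1-s}\le8s\le\Delta$.

At $b-a=0$ and $b-a=N/2$, the ratio $(XZ)_{ab}/X_{ab}$ takes the values $(1\pm s\sin\theta)/2$. Hence $\delta_\infty\ge(s/2)\sin\theta\ge s\theta/\pi$, which gives the claim. □

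### B. Data of High Contrast

For every $p$, the array $(2(1-p))^a(2p)^b$ is the mean of its values at $(a+1,b)$ and $(a,b+1)$, and the second value supplies the share $p$. We join $m+1$ such arrays, with nearby values of $p$, in nested regions. The regions are arranged so that the shares add up while the errors do not.

*Proposition 6: Let $0<\varepsilon\le1/6$ and $\eta=\sqrt\varepsilon/4$, and let $m$ be an integer with $1\le m\le1/(4\eta)$. Then $S(\varepsilon,27^m)\ge m\eta/2$.*

*Proof:* Put $p_l=\frac12+l\eta\in[\frac12,\frac34]$ for $0\le l\le m$. For $1\le l\le m$, put

$$\sigma_l^G=\log\frac{1-p_l}{1-p_{l-1}},\qquad\sigma_l^Z=\log\frac{p_l}{p_{l-1}}.$$

Both have absolute value at most $4\eta\le1$. For integers $a,b\ge0$, write $\tau=a+b$ and define

$$y_l=a\sigma_l^G+b\sigma_l^Z=\int_{p_{l-1}}^{p_l}\frac{b-p\tau}{p(1-p)}\,dp=c_l(b-s_l\tau).\tag{7}$$

Here $c_l\in[4\eta,16\eta/3]$ and $s_l\in[p_{l-1},p_l]$ do not depend on $(a,b)$.

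Let $\varphi(x)=\min\{1,\max\{0,2-x\}\}$, $R_l=27^{m-l}$ and $T_l=R_l/\eta^2$. Define

$$\chi_l(y)=\int_0^y\varphi(|x|/R_l)\,dx,\qquad\psi(a,b)=\sum_{l=1}^m\varphi(\tau/T_l)\,\chi_l(y_l).$$

The function $\chi_l$ equals $y$ for $|y|\le R_l$ and equals $\pm3R_l/2$ for $\pm y\ge2R_l$. Its derivative lies in $[0,1]$ and is 1-Lipschitz. We claim that

$$e^{-15\eta^2}\le\frac{e^{\psi(a+1,b)}+e^{\psi(a,b+1)}}{2e^{\psi(a,b)}}\le e^{10\eta^2}.\tag{8}$$

*Step 1: The increment of $\psi$.* Increase $a$ or $b$ by one, and let $\sigma_l$ denote $\sigma_l^G$ or $\sigma_l^Z$ accordingly. The change in $\psi$ is

$$\sum_l\varphi(\tau/T_l)\,[\chi_l(y_l+\sigma_l)-\chi_l(y_l)]\tag{9}$$

plus $\sum_l[\varphi((\tau+1)/T_l)-\varphi(\tau/T_l)]\chi_l(y_l+\sigma_l)$. The function $\varphi(\cdot/T_l)$ varies only on $[T_l,2T_l]$, with slope $-1/T_l$, and these intervals are disjoint. The second sum therefore has absolute value at most $3\eta^2/2$.

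Call $l$ *active* if $\tau\le2T_l$ and $|y_l|\le3R_l$. Inactive indices contribute zero to (9). If no index is active, (8) follows.

*Step 2: Nesting.* Otherwise let $l$ be the largest active index. For $k=l-r$ with $1\le r<l$, we have $|s_l-s_k|\le(r+1)\eta$. By (7),

$$|y_k|\le\frac{16\eta}3\left(\frac{3R_l}{4\eta}+(r+1)\eta\cdot\frac{2R_l}{\eta^2}\right)\le26rR_l\le R_k-1.$$

Also $\tau\le2T_l\le T_k$. Hence each $k<l$ contributes exactly $\sigma_k$ to (9). The index $l$ contributes $\rho\sigma_l$ up to an error of at most $\sigma_l^2/2\le8\eta^2$, where $\rho=\varphi(\tau/T_l)\chi_l'(y_l)\in[0,1]$ is the same for both moves.

*Step 3: Averaging.* The contributions of $k<l$ telescope to $\log(2(1-p_{l-1}))$ or $\log(2p_{l-1})$. Up to a factor between $e^{-19\eta^2/2}$ and $e^{19\eta^2/2}$, the ratio in (8) is therefore

$$(1-p_{l-1})^{1-\rho}(1-p_l)^\rho+p_{l-1}^{1-\rho}p_l^\rho.$$

This is at most one by the weighted AM–GM inequality. By Jensen's inequality it is at least $e^{-\rho D}$, where $D=-(1-p_{l-1})\sigma_l^G-p_{l-1}\sigma_l^Z$. The inequality $\log x\le x-1$ gives $D\le\eta^2/(p_l(1-p_l))\le16\eta^2/3$. This proves (8).

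*Step 4: The matrices.* Let $N=\lceil2T_1\rceil$, so that $\psi(a,b)=0$ whenever $a+b\ge N$. For $0\le a,b\le N$, set

$$X_{ab}=e^{\psi(a,b)},\qquad G_{a,\min\{a+1,N\}}=\tfrac12,\qquad Z=G^T,$$

with the other entries of $G$ zero. Then $(GX)_{ab}=\frac12e^{\psi(a+1,b)}$ and $(XZ)_{ab}=\frac12e^{\psi(a,b+1)}$, including on the last row and column. Since $\eta^2=\varepsilon/16$ and $\varepsilon\le1/6$, (8) gives $\varepsilon_\infty\le\varepsilon$. Moreover,

$$\Delta(X)\le4\max|\psi|\le6\sum_lR_l\le27^m.$$

The ratio $(XZ)_{ab}/X_{ab}$ equals $p_m$ at $(0,0)$ and $1/2$ at $(N,N)$. Thus $\delta_\infty\ge m\eta/2$. □

### C. Rank-Three Data With Sparse Errors

*Proposition 7: Let $\kappa>1$ and $s=(\kappa-1)/(3(\kappa+1))$, and let $m,K\ge1$ and $q\ge2$ be integers. There are a matrix $X>0$ of rank at most three with $\kappa(X)\le\kappa$, and a feasible triple, such that*

$$\delta_1\ge\frac s{8\sqrt m},\qquad\varepsilon_1\le2\kappa q^{-m},\qquad\|Z\|_*+\|G\|_*=\tfrac32m\sqrt q.$$

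*Both graph terms in (1) vanish for the $K$-nearest-neighbor graphs of the columns and of the rows of $X$.*

*Proof:* Rows have types $(a,\sigma)$ and columns have types $b$, where $0\le a,b\le m$ and $\sigma=\pm1$. Put $n_a=(K+1)q^{m-a}$. Take $n_a$ rows of each type $(a,\sigma)$ and $n_b$ columns of type $b$. With the complex number $z=1+\mathrm i/\sqrt m$, let the entry for these types be

$$1+\sigma s\operatorname{Im}(\bar z^az^b).$$

The rank is at most three. Since $|z|^{a+b}\le(1+1/m)^m<3$, we have $X>0$ and $\kappa(X)\le\kappa$. The mean entry is one, by symmetry in $\sigma$.

Let $Z$ represent each column of type $b<m$ by half the mean of the columns of type $b+1$. Let $G$ represent each row of type $(a,\sigma)$ with $a<m$ by half the mean of the rows of type $(a+1,\sigma)$. All other coefficients are zero. Then $Z$ consists of $m$ constant blocks, and $G$ of $2m$, in disjoint rows and columns. Each block has the single nonzero singular value $\sqrt q/2$, which gives the nuclear norms.

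Because $z+\bar z=2$, the error vanishes wherever $a,b<m$. The remaining entries form a fraction at most $2q^{-m}$, and on them $|E_{ij}|\le\max X\le\kappa$. This bounds $\varepsilon_1$.

For each $\sigma$, the entries with row type $(0,\sigma)$ and column type $0$ form a fraction at least $1/8$. There $X_{ij}=1$ and $(XZ)_{ij}=(1+\sigma s/\sqrt m)/2$. The distances from any $t$ to these two values sum to at least $s/\sqrt m$, which bounds $\delta_1$.

The entries of a row at $b=0,1$ determine $\sigma\bar z^a$, and hence its type, since $|z|>1$. Likewise a column determines its type. Each row or column has at least $K$ other copies, so graph edges join only vertices of equal type. Columns of $Z$, or of $G$, whose indices have equal type are equal. Both graph terms therefore vanish. □

Take $B=\frac32m\sqrt q$ and $\varepsilon=2\kappa q^{-m}$. As $q\to\infty$, the square root in (5) tends to $1/\sqrt{2m}$, so (5) is attained up to a factor depending only on $\kappa$.

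Next, given $\lambda>0$ and $\Lambda>1$, take $q=\lceil\Lambda^{1/m}\rceil$ and scale $X$ so that $\lambda\|X\|_1=\Lambda$. Then, for all $\beta,\gamma\ge0$,

$$F\le3m\Lambda^{1/(2m)}+2\kappa,\qquad\delta_1^2\ge\frac{s^2}{64m}.$$

Letting $\Lambda\to\infty$ for each $m$ shows that the exponent in (6) has the optimal order.

## VI. Conclusion and Future Work

On positive data, the two views of NNDGLRR are proportional unless the model accepts a reconstruction error. We determined the worst-case separation in terms of the entrywise error and the contrast. For bounded dynamic range, we also determined the order of the exponent in the tradeoff with the $\ell_1$ objective.

The results do not apply to signed data, such as the output of PCA, or to the signed model of [17]. Our constants are not optimized, and we draw no numerical conclusion about the parameter settings used there. For data with zero entries we treated only exact reconstruction. It remains open to find a stable form of Theorem 1 in terms of the distance from its block triangular alternative.

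## Appendix A (Proof of Theorem 1)

We use Hausdorff's moment theorem [7], [3, Ch. VII]: if $\sum_r(-1)^r\binom ar s_{b+r}\ge0$ for all $a,b\ge0$, then $(s_b)$ is the moment sequence of a finite non-negative measure on $[0,1]$.

From $X(I-Z)=GX$, induction gives $X(I-Z)^aZ^b=G^aXZ^b\ge0$. Apply Hausdorff's theorem to each entry of $XZ^b$. We obtain a matrix $\mu$ of non-negative measures on $[0,1]$ with $Xp(Z)=\int p\,d\mu$ for every polynomial $p$.

Take $p$ to be the square of the characteristic polynomial of $Z$. Then $\int p\,d\mu=0$, so $\mu$ is supported on finitely many points $t_1>\dots>t_\nu$, with nonzero masses $X_r\ge0$. If $p_r$ are the Lagrange polynomials for these points, then $X_r=Xp_r(Z)$. Therefore

$$X=\sum_rX_r,\qquad X_rZ=t_rX_r,\qquad GX_r=(1-t_r)X_r.$$

If $\nu=1$, the first alternative holds. Otherwise put $X'=X-X_1$. Let $\mathcal I$ index the nonzero rows of $X_1$, and let $\mathcal J$ index the nonzero columns of $X'$. Order the rows as $(\mathcal I,\mathcal I^c)$ and the columns as $(\mathcal J^c,\mathcal J)$. Then $X$ has the stated block form, with $A_1=X_1[\mathcal I,\mathcal J^c]$ and $A_2=X'[\mathcal I^c,\mathcal J]$.

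The row vector $u=\mathbf 1^TX'$ has support $\mathcal J$ and satisfies $uZ\le t_2u$. Hence $Z_{\mathcal{JJ}}$ has spectral radius at most $t_2<t_1$. The identity

$$X_1[:,\mathcal J]\,(t_1I-Z_{\mathcal{JJ}})=X_1[:,\mathcal J^c]\,Z_{\mathcal J^c\mathcal J}$$

now shows that $\operatorname{rank}A_1=\operatorname{rank}X_1>0$.

The vector $v=X_1\mathbf 1$ has support $\mathcal I$ and satisfies $Gv=(1-t_1)v$. Hence $G_{\mathcal I^c\mathcal I}=0$, and $G_{\mathcal{II}}$ has spectral radius $1-t_1$. The matrix $\prod_{r\ge2}(G-(1-t_r)I)$ is therefore injective on vectors supported in $\mathcal I$. It annihilates the column space of $X'$, so that space contains no nonzero vector supported in $\mathcal I$. Thus $\operatorname{rank}A_2=\operatorname{rank}X'>0$.

The block form gives $\operatorname{rank}X\ge\operatorname{rank}A_1+\operatorname{rank}A_2$, and $X=X_1+X'$ gives the reverse inequality. □

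## Appendix B (Proof of Theorem 3)

The proof uses three lemmas. Write $h_{ij}(a,b)=(G^aXZ^b)_{ij}\ge0$.

*Lemma 8 (Exchange): If $X>0$ and $G,Z\ge0$, then*
$$h_{ij}(a,b)\,h_{kl}(a',b')\le e^{\Delta(X)}\,h_{il}(a,b')\,h_{kj}(a',b).$$

*Proof:* Multiply $X_{rs}X_{r's'}\le e^{\Delta(X)}X_{rs'}X_{r's}$ by $(G^a)_{ir}(Z^b)_{sj}(G^{a'})_{kr'}(Z^{b'})_{s'l}$ and sum over $r,s,r',s'$. □

The next lemma is a form of the transportation inequality [2].

*Lemma 9: Let $\mathbb P,\mathbb Q$ be equivalent probability measures such that $\ell=\log(d\mathbb P/d\mathbb Q)$ lies in an interval of length $\omega$, where $0<\omega\le V$. If $\log\mathbb E_{\mathbb Q}e^{\theta D}\le V\theta^2+M|\theta|$ for $|\theta|\le1$, then*
$$|\mathbb E_{\mathbb P}D|\le M+2\sqrt{V\min\{\omega,\omega^2\}}.$$

*Proof:* The interval contains zero, so $\mathbb E_{\mathbb P}\ell\le\omega$. Hoeffding's lemma [8] gives $0=\log\mathbb E_{\mathbb P}e^{-\ell}\le-\mathbb E_{\mathbb P}\ell+\omega^2/8$. Thus $\mathbb E_{\mathbb P}\ell\le\omega_0:=\min\{\omega,\omega^2\}$. By Jensen's inequality,

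$$\theta\,\mathbb E_{\mathbb P}D-\omega_0\le\log\mathbb E_{\mathbb P}e^{\theta D-\ell}=\log\mathbb E_{\mathbb Q}e^{\theta D}.$$

Take $\theta=\pm\sqrt{\omega_0/V}$. □

Now assume $|E|\le\varepsilon X$ with $0<\varepsilon\le1/6$. Fix $(i,j)$ and write $h=h_{ij}$. Multiplying the constraint by $G^a$ and $Z^b$ gives

$$|h(a+1,b)+h(a,b+1)-h(a,b)|\le\varepsilon h(a,b).\tag{10}$$

Define a continuous-time Markov chain $(a_T,b_T)$ on $\{h>0\}$, started at $(0,0)$. From $(a,b)$ it increases $a$ at rate $h(a+1,b)/h(a,b)$ and increases $b$ at rate $h(a,b+1)/h(a,b)$. By (10), its total jump rate $r(a,b)$ lies in $[1-\varepsilon,1+\varepsilon]$. Let $\mathbb P_{ij}$ be its law and $\mathbb E_{ij}$ its expectation.

A path on $[0,T]$ is specified by its sequence of jump types and its ordered jump times. By (10), a monotone path that ends in $\{h>0\}$ stays in that set. With respect to counting measure on types and Lebesgue measure on times, the density of $\mathbb P_{ij}$ telescopes to

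$$\frac{h(a_T,b_T)}{X_{ij}}\exp\left(-\int_0^Tr(a_u,b_u)\,du\right).\tag{11}$$

Let $\mathbb Q_{ij}^T$ have density $h(a_T,b_T)/H(T)$, where

$$H(T)=\sum_{a,b}\frac{T^{a+b}}{a!\,b!}h(a,b)=(e^{TG}Xe^{TZ})_{ij}.$$

By (11), the log-density ratio of these two laws lies in an interval of length $2\varepsilon T$. Since $H'(T)=(e^{TG}(X-E)e^{TZ})_{ij}$, we have $|(\log H)'-1|\le\varepsilon$. Hence, for $z>0$,

$$\mathbb E_{\mathbb Q_{ij}^T}z^{a_T+b_T}=\frac{H(zT)}{H(T)}\le e^{T(z-1)+\varepsilon T|z-1|}.\tag{12}$$

*Lemma 10: For every $\tau>0$,*
$$\left|\frac{(XZ)_{ij}}{X_{ij}}-\frac{\mathbb E_{ij}b_\tau}\tau\right|\le30\sqrt\varepsilon\,\log(1+\sqrt{\varepsilon\tau}).$$
*The same bound holds with $GX$ and $a_\tau$ in place of $XZ$ and $b_\tau$.*

*Proof:* Put $v(T)=\mathbb E_{ij}b_T/T$ and $D=2b_{T/2}-b_T$. Then $\mathbb E_{ij}D=T(v(T/2)-v(T))$.

Under $\mathbb Q_{ij}^T$, given the endpoint, the jumps of $b$ occur at $b_T$ independent uniform times in $[0,T]$. So $D$ is conditionally a sum of $b_T$ independent uniform signs. By (12), for $|\theta|\le1$,

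$$\mathbb E_{\mathbb Q_{ij}^T}e^{\theta D}=\mathbb E_{\mathbb Q_{ij}^T}(\cosh\theta)^{b_T}\le e^{(1+\varepsilon)T(\cosh\theta-1)}\le e^{T\theta^2}.$$

Lemma 9, with $V=T$, $M=0$ and $\omega=2\varepsilon T$, yields

$$|v(T/2)-v(T)|\le4\sqrt\varepsilon\,\min\{1,\sqrt{\varepsilon T}\}.\tag{13}$$

The rates are bounded, so $v(T)\to h(0,1)/h(0,0)=(XZ)_{ij}/X_{ij}$ as $T\to0$. Sum (13) over $T=2^{-k}\tau$, $k\ge0$. With $y=\sqrt{\varepsilon\tau}$,

$$\sum_{k\ge0}\min\{1,2^{-k/2}y\}\le\min\{1,y\}+\frac2{\log2}\int_0^y\min\{1,1/x\}\,dx\le\frac{5\log(1+y)}{\log2}.$$

The last step uses $\min\{1,y\}\le\log_2(1+y)$ and $\min\{1,1/x\}\le2/(1+x)$. Since $20/\log2<30$, the bound follows. The argument for $a_\tau$ is identical. □

*Proof of Theorem 3:* We first prove (4). We may assume $\Delta>0$, since the case $\Delta=0$ follows by letting $\Delta\downarrow0$. Put $\tau=\Delta/\varepsilon$.

Let $\mathbb P$ be the joint law of the endpoints $(a,b)$ and $(a',b')$, at time $\tau$, of independent chains with laws $\mathbb P_{ij}$ and $\mathbb P_{kl}$. Let $\mathbb Q$ be the law under which $(a,b')$ and $(a',b)$ are independent endpoints drawn from $\mathbb Q_{il}^\tau$ and $\mathbb Q_{kj}^\tau$.

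Apply (11), and Lemma 8 in both directions. These show that $\mathbb P$ and $\mathbb Q$ are equivalent, and that their log-density ratio lies in an interval of length

$$\omega=4\varepsilon\tau+2\Delta=6\Delta\le\tau.$$

For $D=a+b'-\tau$ and $|\theta|\le1$, inequality (12) for the entry $(i,l)$ gives

$$\log\mathbb E_{\mathbb Q}e^{\theta D}\le\tau(e^\theta-1-\theta)+\varepsilon\tau|e^\theta-1|\le\tau\theta^2+2\varepsilon\tau|\theta|.$$

Lemma 9 therefore implies

$$\left|\frac{\mathbb E_{ij}a_\tau}\tau+\frac{\mathbb E_{kl}b_\tau}\tau-1\right|\le2\varepsilon+12\sqrt\varepsilon\min\{1,\sqrt\Delta\}\le2\varepsilon+18\sqrt\varepsilon\log(1+\sqrt\Delta).$$

Applying Lemma 10 to both expectations proves (4).

Taking $t=1-(GX)_{11}/X_{11}$ shows that $\delta_\infty$ is at most the right side of (4). Also $0\le XZ\le(1+\varepsilon)X$ gives $\delta_\infty\le1$. This is the upper bound in (3).

For $\Delta\le27$, the lower bound follows from Proposition 5, because then $\log(1+\sqrt\Delta)\le2\min\{1,\sqrt\Delta\}$. For $\Delta>27$, apply Proposition 6 with $m=\min\{\lfloor\log_{27}\Delta\rfloor,\lfloor\varepsilon^{-1/2}\rfloor\}$. It gives

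$$S(\varepsilon,\Delta)\ge\tfrac1{16}\min\{1,\sqrt\varepsilon\log_{27}\Delta\}.$$

Together with $S\ge\varepsilon$ and $\log(1+\sqrt\Delta)\le\log\Delta$, this proves the lower bound in (3). □

## Appendix C (Proof of Theorem 4)

Scale $X$ and $E$ so that $1\le X_{ij}\le\kappa$. Write $\langle M\rangle=\|M\|_1/(dn)$, and let $C$ denote constants that depend only on $\kappa$. Since $0\le XZ\le X+|E|$, we always have $\delta_1\le1+\varepsilon_1$. Steps 1–3 prove part 1), and Step 4 deduces part 2).

*Step 1: Truncation.* Suppose that row $i$ of $G$, or column $j$ of $Z$, has sum greater than $2\kappa$. Then $(GX+XZ)_{ij}\ge2X_{ij}$, so

$$|E_{ij}|\ge\max\{X_{ij},\tfrac12(GX+XZ)_{ij}\}.$$

Set all such rows of $G$ and columns of $Z$ to zero. At each affected entry, the new error lies between the old $E_{ij}$ and $X_{ij}$, so its absolute value does not increase. The entry $(XZ)_{ij}$ changes by at most $2|E_{ij}|$. The spectral norms do not increase, and $\delta_1$ changes by at most $2\varepsilon$, which can be absorbed into (5).

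We may therefore assume that all these sums are at most $2\kappa$. Then $|E_{ij}|\le4\kappa^2$.

*Step 2: Propagation of the error.* The row and column sums give $\langle G^aEZ^b\rangle\le4\kappa^2(2\kappa)^{a+b}$. Since $\|E\|_F^2\le4\kappa^2\|E\|_1\le4\kappa^3\varepsilon dn$, the spectral norms give

$$\langle G^aEZ^b\rangle\le B^{a+b}\frac{\|E\|_F}{\sqrt{dn}}\le4\kappa^2B^{a+b}\sqrt\varepsilon.$$

Take the geometric mean of these two bounds with weights $1-s$ and $s$, where $s=\log2/\log B\in(0,1]$. This yields

$$\langle G^aEZ^b\rangle\le4\kappa^2(4\kappa)^{a+b}\varepsilon^{s/2}.\tag{14}$$

Put $\tau=s\log(1/\varepsilon)/(16\kappa+2)$, so that $\varepsilon^{s/2}=e^{-(8\kappa+1)\tau}$. It suffices to prove $\delta_1\le C/\sqrt\tau$. Since $\delta_1\le2$, we may assume that $\tau\ge1$ exceeds any given constant depending on $\kappa$.

Define $W(u)=e^{-u}e^{uG}Xe^{uZ}$ and $\widetilde E(u)=e^{-u}e^{uG}Ee^{uZ}$. Then

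$$W'=-\widetilde E,\qquad W''=\widetilde E-G\widetilde E-\widetilde EZ.$$

Summing (14) over the exponential series shows that, for $0\le u\le\tau$,

$$\langle\widetilde E(u)\rangle,\ \langle G\widetilde E(u)\rangle,\ \langle\widetilde E(u)Z\rangle\le16\kappa^3e^{-\tau}.\tag{15}$$

Write $W=W(\tau)$. Integrating (15) and taking $\tau$ large gives

$$\langle W-X\rangle,\ \langle GW-GX\rangle,\ \langle WZ-XZ\rangle\le\frac1{2\tau}.\tag{16}$$

In particular, $\frac12\le\langle W\rangle\le2\kappa$ and $\langle GW\rangle\le C$.

*Step 3: Exchange.* Define the non-negative matrices

$$w(a,b)=e^{-\tau}\frac{\tau^{a+b}}{a!\,b!}\,G^aXZ^b.$$

Summing over $a,b\ge0$ gives $\sum w=W$, $\sum aw=\tau GW$ and $\sum bw=\tau WZ$. Differentiating $\sum z^{a+b}w=e^{\tau(z-1)}W(z\tau)$ twice at $z=1$ gives

$$\sum_{a,b}(a+b-\tau)^2w(a,b)=\tau W+\tau W'(\tau)+\tau^2W''(\tau).\tag{17}$$

By (15), the mean entry of (17) is at most $C\tau$.

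Let $t=1-\|GW\|_1/\|W\|_1$, so that $|t|\le C$. For every $(k,l)$,

$$\tau\|W\|_1(WZ-tW)_{kl}=\sum_{i,j}\sum_{a,b,a',b'}(a+b'-\tau)\,w_{ij}(a,b)\,w_{kl}(a',b').$$

By Lemma 8, each product on the right satisfies $w_{ij}(a,b)w_{kl}(a',b')\le\kappa^2w_{il}(a,b')w_{kj}(a',b)$. Take absolute values and sum over $k,l$. The factor $w_{kj}(a',b)$ then sums to $\|W\|_1$, which cancels. The Cauchy–Schwarz inequality and (17) give

$$\tau\langle WZ-tW\rangle\le\kappa^2\Big\langle\sum_{a,b'}|a+b'-\tau|\,w(a,b')\Big\rangle\le C\sqrt\tau.$$

By (16), $\langle XZ-tX\rangle\le C/\sqrt\tau$. Since $\langle X\rangle\ge1$, this proves (5).

*Step 4: The objective.* Return to the original triple and scale. All terms of $F$ are non-negative, so $\|G\|,\|Z\|\le F$ and $\varepsilon_1\le F/\Lambda\le1$.

If $F\le\sqrt\Lambda$, apply (5) with $B=2+F$ and $\varepsilon=\Lambda^{-1/2}$. This gives $\delta_1^2\log\Lambda\le2C_\kappa^2\log(2+F)$. If $F>\sqrt\Lambda$, then $\delta_1\le2$ gives $F\ge\Lambda^{\delta_1^2/8}$. Hence (6) holds with $c_\kappa=\min\{1/8,\,1/(2C_\kappa^2)\}$. □
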